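\documentclass[12pt]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}[1]{\operatorname{E}\left[ #1 \right]}
\newcommand{\Var}[1]{\operatorname{Var}\left[ #1 \right]}
\newcommand{\Cov}[2]{\operatorname{Cov}\left[ #1,#2 \right]}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Confidence intervals for the evolutionary correlation on an arbitrary unknown phylogeny}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two traits evolving along a phylogeny with $n$ tips, either as a correlated Brownian motion or, for contemporary species, as an Ornstein--Uhlenbeck process with a common adaptation rate. Only the tip values are observed. The tree is unknown and is not assumed to come from any stochastic model. For the evolutionary correlation $\rho$ we construct an explicit estimator of $\arcsin\rho$ which, on every tree, is exactly unbiased and has variance at most $C/\ln n$, where $C$ is an absolute constant. This gives confidence intervals and a test of correlated evolution that are valid for all phylogenies at once. We also prove that no estimator has an error of smaller order than $(\ln n)^{-5/2}$ on all trees. Thus the phylogeny is not needed for consistent inference, but without it $n$ species are in the worst case worth only a power of $\ln n$ independent observations.
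\end{abstract}

Keywords: Brownian motion on a tree, comparative method, empirical characteristic function, martingales, minimax estimation, Ornstein--Uhlenbeck process, phylogenetics

\section{Introduction}\label{intro}

The basic question of comparative biology is whether two traits have evolved together. Felsenstein \cite{Fel} explained why it cannot be settled by correlating the trait values across species. If the species form two large clades, the single evolutionary divergence between the clades enters every observation, and the sample correlation has a random limit. His remedy, the method of independent contrasts, turns $n$ dependent observations into $n-1$ independent ones and estimates the evolutionary correlation with an error of order $n^{-1/2}$. It requires the tree together with its branch lengths. See \cite{MG} for a simulation study and \cite{UZP} for a later discussion of the two--clade example.

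As recalled in \cite{CS}, already the reviewers of Felsenstein's paper asked for a method that does without an accurate phylogeny. The answers given since then replace the missing tree by an assumption about it. One may repeat the analysis on randomly generated trees \cite{Los,Mar}, with the risks described in \cite{Abo}. One may use an incorrect tree, in which case the regression slope stays unbiased \cite{Roh} and tolerates certain errors \cite{Sto}, although the two--clade example shows that it need not be consistent. Finally, one may postulate a birth--death law for the tree and average over it analytically \cite{CS,SB,BS2}. In this way Bartoszek and Sagitov \cite{BS1} obtained tree--free confidence intervals for the optimum of an Ornstein--Uhlenbeck trait, for a Yule tree and a known adaptation rate. The width of their intervals changes its order of magnitude with the ratio of the adaptation and speciation rates, see also \cite{AM,AHR}. So the assumed law of the tree matters a great deal, and it is hard to check when the tree is not observed.

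Here we ask what can be inferred with no assumption on the tree. It may have any topology and any branch lengths, and it may be chosen in the way least favourable to the estimator. One might expect the answer to be nothing, and for general Gaussian dependence among the species this is so (Appendix \ref{app}). For trees the answer is different. Our main result, Theorem \ref{tmain}, gives estimators of the evolutionary correlation and of the ratio of evolutionary rates that are consistent uniformly over all trees. In the Ornstein--Uhlenbeck model these two quantities are all that can be learned in this way (Corollary \ref{cOU}). The convergence is logarithmic, and Theorem \ref{tlow} shows that this is unavoidable. The powers of the logarithm in the two theorems differ, and we leave the optimal power open.

Section \ref{Smain} introduces the model and the estimators and states the results. In Section \ref{Secf} a martingale argument shows that the empirical characteristic function of the tip values is unlikely to be much smaller than its typical size. In Section \ref{Squart} its fluctuations are expressed through a random quartet of tips. Section \ref{Sproof} completes the proof of Theorem \ref{tmain}, and Section \ref{Slow} establishes the lower bound.

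The closest earlier results known to us concern particular trees. In \cite{BS1,BS2} the sample variance is shown to give consistent estimators on a Yule tree. For a star tree with unequal branches and a known root value the observations are independent, and Tyler's estimator \cite{Tyl} recovers their covariance matrix up to a factor. We are not aware of an earlier estimator proved to be consistent over all trees. Several ingredients of ours are classical. Recovering a correlation from the scales of a sum and a difference goes back to \cite{GK}, scale estimation from the empirical characteristic function of independent data is studied in \cite{MHL}, and the unbiasedness of our estimators is an instance of Frullani's integral.

\section{The model and main results}\label{Smain}

\begin{definition}\label{def}
An $n$--tree is a finite tree $\T$ with root $o$, positive branch lengths, and $n\ge2$ distinct marked vertices $1,\ldots,n$, called tips. It is ultrametric if all tips are at the same distance from the root.
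\end{definition}

Multifurcations, fossil tips and sampled ancestors are allowed. We view the branches as line segments, write $[x,y]$ for the path between two points and $|A|$ for the length of $A\subset\T$, and put $d_{ab}=|[a,b]|$. Let $W$ be a Gaussian white noise on $\T$, so that $W(A)$ has variance $|A|$. The standard Brownian motion on $\T$ is $B(x)=W([o,x])$. We also write $B=(B_1,\ldots,B_n)$ for the vector of its tip values.

The data are two vectors $X=(X_1,\ldots,X_n)$ and $Y=(Y_1,\ldots,Y_n)$ given by
\begin{equation}\label{model}
\binom{X_j}{Y_j}=\binom{X_0}{Y_0}+\Sigma^{1/2}\binom{B_j}{B^*_j},\qquad
\Sigma=\begin{pmatrix}\sigma_X^2&\rho\sigma_X\sigma_Y\\ \rho\sigma_X\sigma_Y&\sigma_Y^2\end{pmatrix},
\end{equation}
where $B$ and $B^*$ are independent standard Brownian motions on $\T$, $\sigma_X,\sigma_Y>0$ and $|\rho|<1$. The tree, the ancestral state $(X_0,Y_0)$ and the matrix $\Sigma$ are all unknown. A scalar factor of $\Sigma$ can be absorbed in the branch lengths, and up to such a factor $\Sigma$ is determined by
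\[
\varphi=\arcsin\rho,\qquad \beta=\ln(\sigma_X/\sigma_Y).
\]

Eq.~\eqref{model} includes the Ornstein--Uhlenbeck model on an ultrametric tree of height $U$. There the vector $Z$ of the two traits follows along each lineage
\begin{equation}\label{OU}
\ud Z(t)=-\alpha(Z(t)-\theta)\,\ud t+\Sigma^{1/2}\,\ud \mathbf B(t),\qquad Z(0)=Z_0,
\end{equation}
with a scalar $\alpha>0$, an optimum $\theta\in\mathbb R^2$ and a planar Wiener process $\mathbf B$. Since
\[
Z(U)=\theta+e^{-\alpha U}(Z_0-\theta)+\Sigma^{1/2}\int_0^Ue^{-\alpha(U-t)}\,\ud\mathbf B(t),
\]
the tip values satisfy Eq.~\eqref{model} with the same $\Sigma$, once the length element $\ud t$ is replaced by $e^{-2\alpha(U-t)}\ud t$.

Our estimators are built from one measure of spread. For $y\in\mathbb R^n$ with distinct coordinates and $u\in\mathbb R$ put
\begin{equation}\label{Q}
Q_y(u)=\int_1^2\Big|\frac1n\sum_{j=1}^ne^{\ii ve^uy_j}\Big|^2\ud v
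=\frac1{n^2}\sum_{a,b=1}^n\int_1^2\cos\big(ve^u(y_b-y_a)\big)\,\ud v .
\end{equation}
This function of the log--frequency $u$ is continuous and positive. It equals $1+O(e^{2u})$ as $u\to-\infty$ and $n^{-1}+O(e^{-u})$ as $u\to\infty$. We may therefore define
\begin{equation}\label{Lam}
\Lambda(y)=-\int_{-\infty}^\infty\Big(\frac{\ln Q_y(u)}{\ln n}+1_{\{u>0\}}\Big)\ud u .
\end{equation}
Multiplying $y$ by $c\neq0$ shifts the argument of $Q_y$ by $\ln|c|$, and adding a constant to all coordinates has no effect. Hence
\begin{equation}\label{equiv}
\Lambda(cy+m)=\Lambda(y)+\ln|c|,
\end{equation}
just as for the logarithm of the sample standard deviation. We set
\begin{equation}\label{est}
\hat\varphi_n=\frac1\pi\int_0^\infty\big(\Lambda(X+tY)-\Lambda(X-tY)\big)\frac{\ud t}{t},\qquad
\hat\beta_n=\Lambda(X)-\Lambda(Y).
\end{equation}

\begin{theorem}\label{tmain}
There is an absolute constant $C_0$ such that the following holds for every $n\ge2$, every $n$--tree and all values of the parameters in Eq.~\eqref{model}.

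(i) $\Var{\Lambda(X)}\le C_0/\ln n$.

(ii) The integral defining $\hat\varphi_n$ converges absolutely with probability one, and
\[
\E{\hat\varphi_n}=\varphi,\qquad \E{\hat\beta_n}=\beta,\qquad
\Var{\hat\varphi_n}\le\frac{C_0}{\ln n},\qquad \Var{\hat\beta_n}\le\frac{C_0}{\ln n}.
\]
\end{theorem}

The idea is that on every tree $\ln Q_X(u)$ descends from $0$ to $-\ln n$, and $-\Lambda(X)$ is the average position of this descent. A split into two distant clades of equal size accounts for only $\ln2$ of the total $\ln n$, however long its branches are. We will show that $\ln Q_X(u)$ fluctuates appreciably only near the places where it descends, and that fluctuations at distant frequencies are almost uncorrelated.

By Chebyshev's inequality, Theorem \ref{tmain} yields confidence intervals of level at least $1-x$ for every tree and every sample size:
\begin{align*}
\mbox{for }\arcsin\rho\qquad&\hat\varphi_n\pm\sqrt{C_0/(x\ln n)},\\
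\mbox{for }\ln(\sigma_X/\sigma_Y)\qquad&\hat\beta_n\pm\sqrt{C_0/(x\ln n)}.
\end{align*}
They also give intervals for $\rho$ and for the evolutionary regression slope $e^{-\beta}\sin\varphi$. With half--width $(\ln\ln n)/\sqrt{\ln n}$ no constant is needed, and the coverage tends to one uniformly. We have not tried to optimize $C_0$, and the value given by our proof is too large for practical use. The logarithmic dependence on $n$, however, belongs to the problem.

\begin{theorem}\label{tlow}
There is an absolute constant $c_0>0$ with the following property. For every $n\ge2$ and every estimator $\hat\rho=\hat\rho(X,Y)$ there are an ultrametric $n$--tree and $\rho\in[0,\frac12]$ such that, under Eq.~\eqref{model} with $X_0=Y_0=0$ and $\sigma_X=\sigma_Y=1$,
\[
\Prob\big(|\hat\rho-\rho|\ge c_0(\ln n)^{-5/2}\big)\ge\tfrac14 .
\]
\end{theorem}

With the tree at hand, of the order of $\epsilon^{-2}$ species suffice to estimate $\rho$ within a small $\epsilon$ with probability $0.9$. By the two theorems, the number that suffices on every unknown tree is finite and lies between $\exp(c\,\epsilon^{-2/5})$ and $\exp(C\epsilon^{-2})$, for some positive constants $c$ and $C$. The next statement shows that no further parameter can be recovered.

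\begin{corollary}\label{cOU}
Consider two values of the parameter $(Z_0,\theta,\alpha,\Sigma)$ in Eq.~\eqref{OU}. There are tests between them, based on the tip values alone, whose error probabilities tend to zero uniformly over ultrametric $n$--trees, if and only if the two matrices $\Sigma$ are not proportional.
\end{corollary}

\begin{remark}
By conditioning, Theorem \ref{tmain}(ii) holds for any random tree independent of the driving noise. In particular it covers the two--trait version of the Yule--Ornstein--Uhlenbeck model of \cite{BS1}, with no knowledge of $\alpha$. Changes of evolutionary rate shared by both traits, and independent centred normal jumps with covariance proportional to $\Sigma$, only alter the branch lengths and are covered too. For more than two traits, applying the theorem to each pair recovers $\Sigma$ up to a factor.
\end{remark}

\begin{remark}
A test of independence can be made valid under a wider null hypothesis. Let $X$ and $Y$ be independent Brownian motions on the same tree topology, each with its own branch lengths. For example, they may be Ornstein--Uhlenbeck traits of contemporary species with different adaptation rates. Then $X+Y$ and $X-Y$ are both Brownian motions on the tree with the summed branch lengths, so by Theorem \ref{tmain}(i)
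\[
\E{(\Lambda(X+Y)-\Lambda(X-Y))^2}\le 4C_0/\ln n .
\]
Reject independence when $|\Lambda(X+Y)-\Lambda(X-Y)|>(\ln n)^{-1/4}$. The size of this test tends to zero uniformly. Under Eq.~\eqref{model} with a fixed $\Sigma$ having $\rho\ne0$, the difference has a nonzero mean depending only on $\Sigma$, so the power tends to one uniformly over trees.
\end{remark}

\section{The empirical characteristic function of the tip values}\label{Secf}

Throughout the proofs $C$ denotes an absolute constant that may change from line to line, and $\|\cdot\|$ applied to a random variable is its $L^2$ norm. Fix an $n$--tree and a standard Brownian motion $B$ on it.

The first lemma rests on the observation that the empirical characteristic function is the terminal value of a planar martingale with deterministic speed. The kernel used in the proof is the one from Huisken's monotonicity formula \cite{Hui}. For related small--ball estimates for martingales see \cite{LPS}.

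\begin{lemma}\label{small}
For real $\xi\ne0$ let $R=|n^{-1}\sum_je^{\ii\xi B_j}|^2$. Then for all $\lambda>0$
\[
\E{\exp\{-\lambda R/\E{R}\}}\le(1+2\lambda)^{-1/2}.
\]
\end{lemma}

\begin{proof}
After multiplying all lengths by $\xi^2$ we may assume $\xi=1$. Traverse the branches one at a time, at unit speed and away from the root, taking each branch after all those between it and the root. Let $x(t)$, $0\le t\le|\T|$, be the current point and $w_t$ the white noise of the part traversed so far. Then $w$ is a Wiener process and $B_j=\int 1_{\{x(t)\in[o,j]\}}\ud w_t$.

The conditional expectation of $e^{\ii B_j}$ given $w$ up to time $t$ changes only while $x(t)\in[o,j]$, and at such times it equals $\exp\{\ii B(x(t))-|[x(t),j]|/2\}$. Hence the conditional expectation $M_t$ of $n^{-1}\sum_je^{\ii B_j}$ satisfies
\[
\ud M_t=\ii\, m(t)\,e^{\ii B(x(t))}\,\ud w_t,\qquad
m(t)=\frac1n\sum_{j:\ x(t)\in[o,j]}e^{-|[x(t),j]|/2}.
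\]
The function $m$ is deterministic. With $v_t=\int_t^{|\T|}m^2$ we have $\E{R}=|M_0|^2+v_0$.

Identify $\mathbb C$ with $\mathbb R^2$ and put $\Phi(z,\tau)=\tau^{-1/2}e^{-|z|^2/(2\tau)}$. For every unit vector $\mathbf e$,
\[
\tfrac12\partial_{\mathbf e}^2\Phi-\partial_\tau\Phi=\frac{\langle z,\mathbf e\rangle^2-|z|^2}{2\tau^2}\,\Phi\le0 .
\]
By It\^o's formula, $\Phi(M_t,\epsilon+v_t)$ is a bounded supermartingale for each $\epsilon>0$. Using also $e^{-x}\le(1+x)^{-1}$, we get
\[
\E{e^{-R/(2\epsilon)}}\le\sqrt{\frac{\epsilon}{\epsilon+v_0}}\exp\Big\{-\frac{|M_0|^2}{2(\epsilon+v_0)}\Big\}
\le\sqrt{\frac{\epsilon}{\epsilon+\E{R}}}.
\]
It remains to take $\epsilon=\E{R}/(2\lambda)$.
\end{proof}

We normalize $Q_B$ by its mean and write
\[
V(u)=\frac{Q_B(u)}{\E{Q_B(u)}},\qquad L(u)=\ln V(u),\qquad D(u)=\min\{1,\|V(u)-1\|\}.
\]
The following lemma lets us pass from $V$, whose second moments are explicit, to $L$.

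\begin{lemma}\label{log}
For every $u$ we have $\|L(u)\|\le CD(u)^{3/4}$. If $\tilde V$ is defined on the same probability space as $V(u)$ and has the same distribution, then
\[
\|\ln V(u)-\ln\tilde V\|\le C\|V(u)-\tilde V\|^{1/8}.
\]
\end{lemma}

\begin{proof}
We drop the argument $u$. By Eq.~\eqref{Q}, $V$ is an average of ratios $R/\E{R}$ with respect to a deterministic probability measure on frequencies. Jensen's inequality and Lemma \ref{small} give $\E{e^{-\lambda V}}\le(1+2\lambda)^{-1/2}$. Markov's inequality with $\lambda=1/(2x)$ then yields
\[
\Prob(V\le x)\le2\sqrt x,\qquad x>0.
\]
As also $\Prob(V\ge x)\le1/x$, both $\E{L^8}$ and $\E{V^{-2/7}}$ are at most $C$. This proves the first claim when $D=1$. When $D<1$, we use $|L|\le2|V-1|$ on $\{V\ge\frac12\}$ and $\Prob(V<\frac12)\le4D^2$ to obtain
\[
\E{L^2}\le4D^2+\E{L^8}^{1/4}(4D^2)^{3/4}\le CD^{3/2}.
\]
For the second claim, the bound $\ln(1+x)\le8x^{1/8}$ and H\"older's inequality give
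\begin{align*}
\|\ln V-\ln\tilde V\|^2&\le64\,\E{|V-\tilde V|^{1/4}\min(V,\tilde V)^{-1/4}}\\
&\le64\,\|V-\tilde V\|^{1/4}\big(2\E{V^{-2/7}}\big)^{7/8}.\qedhere
\end{align*}
\end{proof}

\section{Sampling quartets of tips}\label{Squart}

For $u\in\mathbb R$ write $s=e^{2u}$ and
\[
F(u)=\frac1{n^2}\sum_{a,a'}e^{-sd_{aa'}/2}.
\]
We draw two ordered pairs of tips $(a,a')$ and $(b,b')$ independently, giving the pair $(a,a')$ the probability $e^{-sd_{aa'}/2}/(n^2F(u))$. Repeated tips are allowed. Probability and expectation for this sampling are denoted by $\mathbf P_u$ and $\mathbf E_u$. Since $F$ decreases from $1$ to $1/n$, its rate of descent satisfies
\begin{equation}\label{kappa}
\kappa(u):=-\frac{\ud}{\ud u}\ln F(u)=\mathbf E_u[sd_{aa'}]\ge0,\qquad \int_{-\infty}^\infty\kappa(u)\,\ud u=\ln n .
\end{equation}
This identity is the only way in which $n$ enters the estimates of this section.

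Call the quartet \emph{parallel} if the path from $a$ to $b$ and the path from $a'$ to $b'$ intersect in a segment of positive length and run through it in the same direction. In that case let $J$ be this segment, and otherwise let $J=\emptyset$. For a parallel quartet, the two parts of the paths that precede $J$ form $[a,a']$, and the two parts that follow $J$ form $[b,b']$. Therefore
\begin{equation}\label{four}
d_{ab}+d_{a'b'}=d_{aa'}+d_{bb'}+2|J|,\qquad |J|\le\min(d_{ab},d_{a'b'}).
\end{equation}

We first measure the effect of partly resampling the noise. Given a measurable $g:\T\to[0,1]$ and an independent copy $W^*$ of $W$, let $B^g$ be the standard Brownian motion driven by $g\,\ud W+\sqrt{1-g^2}\,\ud W^*$. Define $V^g$ and $L^g$ from $B^g$ as before.

\begin{lemma}\label{infl}
Let $\chi(x)=\min(x,x^{-1/2})$, with $\chi(0)=0$. Then
\[
\|V(u)-V^g(u)\|^2\le C(1+\kappa(u))^2\,\mathbf E_u\Big[\chi(s|J|)\min\Big\{1,s\int_J(1-g)\Big\}\Big].
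\]
\end{lemma}

\begin{proof}
For a centred normal pair $(N_1,N_2)$,
\[
\E{\cos N_1\cos N_2}=e^{-(\Var{N_1}+\Var{N_2})/2}\cosh\Cov{N_1}{N_2}.
\]
The difference $B_b-B_a$ is the white noise integral of $1_{[o,b]}-1_{[o,a]}$. Thus the covariance of $B_b-B_a$ and $B^g_{b'}-B^g_{a'}$ is plus or minus the integral of $g$ over $[a,b]\cap[a',b']$, according as the directions of the two paths agree or not. Exchanging $a'$ and $b'$ interchanges these two cases. Quartets whose paths share no length contribute equally to $\E{Q_B^2}$ and $\E{Q_BQ_{B^g}}$. So Eq.~\eqref{Q} gives
\[
\|Q_B(u)-Q_{B^g}(u)\|^2=\frac4{n^4}\sum_{\rm parallel}\int_1^2\!\!\int_1^2e^{-s(v^2d_{ab}+w^2d_{a'b'})/2}(\cosh p-\cosh q)\,\ud v\,\ud w,
\]
where $p=svw|J|$ and $q=svw\int_Jg$. We have
\begin{align*}
2(\cosh p-\cosh q)&=e^p(1-e^{-p-q})(1-e^{-p+q})\\
&\le32\,e^p\min\{1,s|J|\}\min\Big\{1,s\int_J(1-g)\Big\}.
\end{align*}
By Eq.~\eqref{four} and $v,w\ge1$,
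\begin{align*}
v^2d_{ab}+w^2d_{a'b'}-2vw|J|&=v^2(d_{ab}-|J|)+w^2(d_{a'b'}-|J|)+(v-w)^2|J|\\
&\ge d_{aa'}+d_{bb'}+(v-w)^2|J|.
\end{align*}
The integral of $e^{-s|J|(v-w)^2/2}$ over $[1,2]^2$ is at most $C\min\{1,(s|J|)^{-1/2}\}$. Consequently
\[
\|Q_B(u)-Q_{B^g}(u)\|^2\le CF(u)^2\,\mathbf E_u\Big[\chi(s|J|)\min\Big\{1,s\int_J(1-g)\Big\}\Big].
\]
Finally, by Jensen's inequality and $v^2-1\le3(v-1)$ on $[1,2]$,
\[
\frac{\E{Q_B(u)}}{F(u)}=\int_1^2\mathbf E_u\big[e^{-(v^2-1)sd_{aa'}/2}\big]\ud v
\ge\int_0^1e^{-3\kappa(u)t/2}\,\ud t\ge\frac1{1+3\kappa(u)/2}.\qedhere
\]
\end{proof}

The branch lengths may span arbitrarily many orders of magnitude, so the relevant range of $u$ in Eq.~\eqref{Lam} cannot be bounded in terms of $n$. The next lemma shows that the total size of the fluctuations can.

\begin{lemma}\label{total}
We have $\int_{-\infty}^\infty D(u)\,\ud u\le C\ln n$. Moreover, $\int_{-\infty}^\infty\|L(u)\|\,\ud u<\infty$.
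\end{lemma}

\begin{proof}
Lemma \ref{infl} with $g=0$ gives
\begin{equation}\label{Dpsi}
D(u)^2\le C(1+\kappa(u))^2\,\mathbf E_u[\psi(s|J|)],\qquad\psi(x)=\min(x^2,x^{-1/2}).
\end{equation}
For a fixed tree, $\kappa$ is bounded and $|J|$ takes finitely many values. Hence $D(u)$ decays exponentially as $|u|\to\infty$, and the second claim follows from Lemma \ref{log}.

For $k=0,1,\ldots$ put $s_k=e^{2(u-k)}$ and
\[
p_k(u)=\mathbf E_u\big[(s_k|J|)^2\,1_{\{s_k|J|\le1\}}\big]\le1 .
\]
Considering the least $k$ with $e^{-2k}x\le1$, we see that
\[
\psi(x)\le e^5\sum_{k\ge0}e^{-k}(e^{-2k}x)^2\,1_{\{e^{-2k}x\le1\}},
\]
so that $\mathbf E_u[\psi(s|J|)]\le e^5\sum_ke^{-k}p_k(u)$. For a parallel quartet with $s_k|J|\le1$, Eq.~\eqref{four} and $s\ge s_k$ imply
\[
(s_k|J|)^2e^{-s(d_{aa'}+d_{bb'})/2}\le e\cdot s_kd_{ab}e^{-s_kd_{ab}/2}\cdot s_kd_{a'b'}e^{-s_kd_{a'b'}/2}.
\]
Summing the right side over all quartets and using Eq.~\eqref{kappa}, we find
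\[
\sqrt{p_k(u)}\le\sqrt e\,\kappa(u-k)\frac{F(u-k)}{F(u)}=\sqrt e\,\kappa(u-k)\exp\Big\{\int_{u-k}^u\kappa\Big\}.
\]
We use this bound when $\int_{u-k}^u\kappa\le1$, and $p_k(u)\le1$ otherwise. In both cases
\[
\sqrt{p_k(u)}\le e^{3/2}\kappa(u-k)+\int_{u-k}^u\kappa,
\]
whence $\int\sqrt{p_k(u)}\,\ud u\le(e^{3/2}+k)\ln n$. If $\kappa(u)>1$, then $D(u)\le\kappa(u)$. Applying Eq.~\eqref{Dpsi} at the remaining $u$, we have everywhere
\[
D(u)\le\kappa(u)+C\sum_{k\ge0}e^{-k/2}\sqrt{p_k(u)}.
\]
Integration over $u$ completes the proof.
\end{proof}

We say that two standard Brownian motions $B^{(1)},B^{(2)}$ on $\T$ have correlation $r\in[-1,1]$ if they are driven by $W$ and $rW+\sqrt{1-r^2}\,W^*$. The corresponding processes $L$ are denoted by $L^{(1)}$ and $L^{(2)}$. The case $r=1$ of a single Brownian motion is included.

\begin{lemma}\label{decor}
For every $r\in[-1,1]$ and all $u_1,u_2$,
\[
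\left|\Cov{L^{(1)}(u_1)}{L^{(2)}(u_2)}\right|\le C\big(1+\kappa(u_1)+\kappa(u_2)\big)e^{-|u_1-u_2|/40}.
\]
\end{lemma}

\begin{proof}
By symmetry assume $h=u_2-u_1\ge0$. In this proof $s_l=e^{2u_l}$ and $\kappa_l=\kappa(u_l)$ for $l=1,2$. We construct a deterministic set $A\subset\T$ such that the higher frequency depends mostly on the noise in $A$, and the lower frequency mostly on the noise outside $A$.

Put $M=e^{4h/5}\ge1$ and $\ell=3M/s_2$. Under $\mathbf P_{u_2}$ the tips $a$ and $b$ are independent with a common distribution $\nu$. Call a tip \emph{heavy} if the closed ball of radius $\ell$ around it has $\nu$--measure greater than $1/M$. Let $A$ be the union of these balls over all heavy tips.

Take a maximal family of heavy tips with mutual distances greater than $2\ell$. Their balls are disjoint, so the family has fewer than $M$ members. The balls of radius $3\ell$ around its members cover $A$, and a path meets such a ball in length at most $6\ell$. Thus for every quartet
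\[
|J\cap A|\le6\ell M=18M^2/s_2.
\]
Lemma \ref{infl} with $g_1=1-1_A$ now gives
\begin{equation}\label{lowf}
\|V(u_1)-V^{g_1}(u_1)\|^2\le C(1+\kappa_1)^2M^2s_1/s_2=C(1+\kappa_1)^2e^{-2h/5}.
\end{equation}

Next consider a parallel quartet for which $|J|$, $d_{aa'}$ and $d_{bb'}$ are all at most $M/s_2$. Then $d_{ab}\le\ell$ by Eq.~\eqref{four}. If in addition $a$ is heavy, then $J\subset[a,b]\subset A$. Since $\chi\le1$, and $\chi(x)\le M^{-1/2}$ for $x>M$, it follows that
\begin{align*}
\mathbf E_{u_2}\big[\chi(s_2|J|)1_{\{J\not\subset A\}}\big]
&\le M^{-1/2}+2\mathbf P_{u_2}(s_2d_{aa'}>M)\\
&\qquad+\mathbf P_{u_2}(d_{ab}\le\ell,\ a\mbox{ is not heavy})\\
&\le M^{-1/2}+2\kappa_2/M+1/M .
\end{align*}
Lemma \ref{infl} with $g_2=1_A$ therefore gives
\begin{equation}\label{highf}
\|V(u_2)-V^{g_2}(u_2)\|^2\le C(1+\kappa_2)^3e^{-2h/5}.
\end{equation}

Let $\hat L_1$ be the conditional expectation of $L^{(1)}(u_1)$ given its driving noise on $\T\setminus A$, and let $\hat L_2$ be that of $L^{(2)}(u_2)$ given its driving noise on $A$. These two variables are independent. The $L^2$ distance from a variable to its conditional expectation is at most its distance to a conditionally independent copy. So Eqs.~\eqref{lowf}, \eqref{highf} and Lemma \ref{log} yield
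\[
\|L^{(l)}(u_l)-\hat L_l\|\le\|L(u_l)-L^{g_l}(u_l)\|\le C(1+\kappa_l)e^{-h/40},\qquad l=1,2.
\]
The covariance in question equals
\[
\Cov{L^{(1)}(u_1)-\hat L_1}{L^{(2)}(u_2)}+\Cov{\hat L_1}{L^{(2)}(u_2)-\hat L_2},
\]
and $\|L^{(2)}(u_2)\|$ and $\|\hat L_1\|$ are at most $C$ by Lemma \ref{log}. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{tmain}}\label{Sproof}

\begin{lemma}\label{stab}
The variable $\Lambda(B)$ is square integrable. If $B^{(1)},B^{(2)}$ are standard Brownian motions on $\T$ with correlation $r$, then
\[
\|\Lambda(B^{(1)})-\Lambda(B^{(2)})\|^2\le\frac{C(1-|r|)^{1/96}}{\ln n}.
\]
\end{lemma}

\begin{proof}
The mean $\E{Q_B(u)}$ approaches its limits $1$ and $1/n$ at least exponentially fast. Hence $\Lambda(B)$ differs from $-(\ln n)^{-1}\int L(u)\,\ud u$ by a finite constant, and it is square integrable by Lemma \ref{total}.

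As $\Lambda(-y)=\Lambda(y)$, we may assume $r\ge0$. The process $\Delta=L^{(1)}-L^{(2)}$ is centred, and by Fubini's theorem
\begin{equation}\label{dbl}
\|\Lambda(B^{(1)})-\Lambda(B^{(2)})\|^2=\frac1{(\ln n)^2}\iint\E{\Delta(u_1)\Delta(u_2)}\ud u_1\,\ud u_2 .
\end{equation}
Apply Lemma \ref{infl} with the constant function $g=r$. Since
\[
\chi(x)\min\{1,(1-r)x\}\le\sqrt{1-r},
\]
Lemma \ref{log} gives $\|\Delta(u)\|\le C(1+\kappa(u))^{1/8}(1-r)^{1/32}$. Write $D_l=D(u_l)$ and $\kappa_l=\kappa(u_l)$. Lemma \ref{log}, Lemma \ref{decor} and the last estimate provide three upper bounds for $|\E{\Delta(u_1)\Delta(u_2)}|$, namely
\[
C(D_1D_2)^{3/4},\qquad C(1+\kappa_1+\kappa_2)e^{-|u_1-u_2|/40},\qquad C(1+\kappa_1+\kappa_2)(1-r)^{1/16}.
\]
Take their geometric mean with weights $\frac23,\frac16,\frac16$. Because $D_l\le1$,
\[
(D_1D_2)^{1/2}(1+\kappa_1+\kappa_2)^{1/3}\le D_1+D_2+\kappa_1+\kappa_2,
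\]
and we arrive at
\[
|\E{\Delta(u_1)\Delta(u_2)}|\le C(1-r)^{1/96}(D_1+D_2+\kappa_1+\kappa_2)\,e^{-|u_1-u_2|/240}.
\]
By Lemma \ref{total} and Eq.~\eqref{kappa}, the double integral in Eq.~\eqref{dbl} is at most $C(1-r)^{1/96}\ln n$.
\end{proof}

\noindent{\sc Proof of Theorem \ref{tmain} (i).}
By Eq.~\eqref{equiv}, $\Lambda(X)$ is distributed as $\ln\sigma_X+\Lambda(B)$. For $r=0$ the left side in Lemma \ref{stab} equals $2\Var{\Lambda(B)}$, which proves the claim.\qed

\medskip
\noindent{\sc Proof of Theorem \ref{tmain} (ii).}
Likewise $\Lambda(Y)$ is distributed as $\ln\sigma_Y+\Lambda(B)$. The tree--dependent number $\E{\Lambda(B)}$ cancels in the mean of $\hat\beta_n$, and the variance bound for $\hat\beta_n$ follows from part (i).

By Eq.~\eqref{equiv} and the scale invariance of $\ud t/t$, the estimator $\hat\varphi_n$ does not change when either trait is shifted or multiplied by a positive number. So let $X_0=Y_0=0$ and $\sigma_X=\sigma_Y=1$. For each $t>0$,
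\[
B^{\pm}=\frac{X\pm tY}{\sqrt{1\pm2\rho t+t^2}}
\]
are standard Brownian motions with correlation
\[
r_t=\frac{1-t^2}{\sqrt{(1+t^2)^2-4\rho^2t^2}},\qquad 1-|r_t|\le1-\frac{|1-t^2|}{1+t^2}\le2\min(t^2,t^{-2}).
\]
Eq.~\eqref{equiv} gives
\[
\Lambda(X+tY)-\Lambda(X-tY)=\frac12\ln\frac{1+2\rho t+t^2}{1-2\rho t+t^2}+\varepsilon_t,
\]
where $\varepsilon_t=\Lambda(B^+)-\Lambda(B^-)$ has mean zero. By Lemma \ref{stab},
\[
\int_0^\infty\|\varepsilon_t\|\frac{\ud t}t\le\frac C{\sqrt{\ln n}}\int_0^\infty\min(t,t^{-1})^{1/96}\frac{\ud t}t\le\frac{C}{\sqrt{\ln n}}.
\]
Hence $\int\varepsilon_t\,\ud t/t$ converges absolutely almost surely and has mean zero, and by Minkowski's inequality its variance is at most $C/\ln n$. The deterministic part is
\[
\frac12\int_0^\infty\ln\frac{1+2\rho t+t^2}{1-2\rho t+t^2}\,\frac{\ud t}t=\pi\arcsin\rho .
\]
Indeed, both sides vanish at $\rho=0$, and the derivative of the left side is $\int_{-\infty}^\infty(1+2\rho t+t^2)^{-1}\ud t=\pi/\sqrt{1-\rho^2}$.\qed

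\medskip
\noindent{\sc Proof of Corollary \ref{cOU}.}
Matrices that are not proportional have different pairs $(\varphi,\beta)$, and Theorem \ref{tmain} supplies the tests. For the converse, consider a stem of length $t_1$ followed by a star with $n$ branches of length $t_2$. Under Eq.~\eqref{OU} the tip vectors are $\zeta_0+\zeta_j$, with independent $\zeta_0\sim N(m,c_1\Sigma)$ and $\zeta_j\sim N(0,c_2\Sigma)$. Here $m$ does not depend on $n$, and
\[
c_2=\frac{1-e^{-2\alpha t_2}}{2\alpha},\qquad c_1+c_2=\frac{1-e^{-2\alpha(t_1+t_2)}}{2\alpha}.
\]
All sufficiently small $c_1,c_2>0$ occur for suitable $t_1,t_2$. If the two matrices $\Sigma$ are proportional, we can thus choose one such tree for each parameter value so that $c_1\Sigma$ and $c_2\Sigma$ are the same in both cases. The total variation distance between the two samples is then at most that between the two laws of $\zeta_0$. This is less than one and does not depend on $n$.\qed

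\section{The cost of not knowing the tree}\label{Slow}

To prove Theorem \ref{tlow} we exhibit a random tree for which the tip values carry little Fisher information about $\rho$. Throughout this section $X_0=Y_0=0$, $\sigma_X=\sigma_Y=1$ and $|\rho|\le\frac12$.

Let $K=\lceil\log_2n\rceil$, and let generation $k=0,\ldots,K$ consist of $n_k=\min(2^k,n)$ individuals. The single individual of generation $0$ is joined to the root. Every later individual is joined to a parent chosen uniformly and independently from the previous generation. All branches have length one. Taking generation $K$ as the tips gives a random ultrametric $n$--tree.

Let $Z^k\in(\mathbb R^2)^{n_k}$ list the trait values in generation $k$, and let $\gamma$ be the density of $N(0,\Sigma)$. After averaging over the tree, $Z^0,\ldots,Z^K$ is a Markov chain with initial density $\gamma$ and transition densities
\[
p_k(x,y)=\prod_{i=1}^{n_k}f_x(y_i),\qquad f_x(z)=\frac1{n_{k-1}}\sum_{j=1}^{n_{k-1}}\gamma(z-x_j).
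\]
Denote by $q_k$ the density of $Z^k$, so that $q_K$ is the density of the data. With $\partial_1,\partial_2$ standing for the partial derivatives in the plane, define
\[
h_x(z,z')=\frac1{n_{k-1}^2}\sum_{j=1}^{n_{k-1}}\frac{\partial_1\gamma(z-x_j)}{f_x(z)}\cdot\frac{\partial_2\gamma(z'-x_j)}{f_x(z')},
\]
and
\[
H_0=\frac{\partial_1\partial_2\gamma}{\gamma}(Z^0),\qquad H_k=\sum_{i\ne i'}h_{Z^{k-1}}(Z^k_i,Z^k_{i'}),\quad k\ge1 .
\]
A change of $\rho$ affects all branches. The next lemma moves this change back to the root, at the cost of one term $H_k$ for each generation crossed.

\begin{lemma}\label{score}
The score of the data is
\[
\frac{\partial_\rho q_K}{q_K}(Z^K)=\E{(K+1)H_0-\sum_{k=1}^K(K+1-k)H_k\ \Big|\ Z^K}.
\]
\end{lemma}

\begin{proof}
For a function of several points in the plane, let $\mathcal D$ be the sum of the operators $\partial_1\partial_2$ acting on the individual points. The normal density satisfies $\partial_\rho\gamma=\partial_1\partial_2\gamma$. The product rule therefore gives
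\[
\partial_\rho p_k=\mathcal D_yp_k,\qquad
\mathcal D_xp_k=\mathcal D_yp_k+p_k\sum_{i\ne i'}h_x(y_i,y_{i'}),
\]
where the last sum collects the terms in which the two derivatives fall on different factors. Now $q_k(y)=\int q_{k-1}(x)p_k(x,y)\,\ud x$. All these densities are finite mixtures of nondegenerate normal densities, so we may differentiate under the integral and integrate by parts, moving $\mathcal D_x$ onto $q_{k-1}$. This yields
\begin{align*}
\frac{\mathcal Dq_k}{q_k}(Z^k)&=\E{\frac{\mathcal Dq_{k-1}}{q_{k-1}}(Z^{k-1})-H_k\ \Big|\ Z^k},\\
\frac{\partial_\rho q_k}{q_k}(Z^k)&=\E{\frac{\partial_\rho q_{k-1}}{q_{k-1}}(Z^{k-1})\ \Big|\ Z^k}+\frac{\mathcal Dq_k}{q_k}(Z^k).
\end{align*}
For $k=0$ both left sides equal $H_0$. Put $G_k=H_0-H_1-\ldots-H_k$. By the Markov property and induction, the first left side is $\E{G_k|Z^k}$ and the second is $\E{G_0+\ldots+G_k|Z^k}$. The case $k=K$ is the assertion.
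\end{proof}

Although $H_k$ has exponentially many terms, its variance is bounded by a multiple of the area over which the parents are spread.

\begin{lemma}\label{area}
For $k\ge1$ we have $\E{H_k|Z^0,\ldots,Z^{k-1}}=0$ and $\E{H_k^2}\le Ck^2$.
\end{lemma}

\begin{proof}
Condition on the past, with $Z^{k-1}=x$, and write $\gamma_j=\gamma(\cdot-x_j)$. The points $Z^k_i$ are independent with density $f_x$. Since $\int\partial_l\gamma=0$, the kernel $h_x$ has mean zero in each argument. This proves the first claim. It also shows that two terms of $H_k$ are uncorrelated unless they involve the same two indices, so that
\[
\E{H_k^2|Z^{k-1}=x}\le2n_k^2\iint h_x(z,z')^2f_x(z)f_x(z')\,\ud z\,\ud z'=\frac{2n_k^2}{n_{k-1}^2}\tr(\Gamma_1\Gamma_2),
\]
where $\Gamma_1,\Gamma_2$ are the positive semidefinite matrices with entries
\[
\Gamma_l(j,j')=\int\frac{\partial_l\gamma_j\,\partial_l\gamma_{j'}}{\sum_m\gamma_m}.
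\]
For $|\rho|\le\frac12$ we have $(\partial_l\gamma(z))^2/\gamma(z)\le Ce^{-|z|^2/4}$. For any vector $w$, the Cauchy--Schwarz inequality gives
\[
w^{\mathsf T}\Gamma_2w=\int\frac{(\sum_jw_j\partial_2\gamma_j)^2}{\sum_j\gamma_j}\le\sum_jw_j^2\int\frac{(\partial_2\gamma_j)^2}{\gamma_j}\le C|w|^2,
\]
and hence $\tr(\Gamma_1\Gamma_2)\le C\tr\Gamma_1$. A ratio of sums is at most the largest ratio of corresponding terms, so
\[
\tr\Gamma_1=\int\frac{\sum_j(\partial_1\gamma_j)^2}{\sum_j\gamma_j}\le C\int\max_je^{-|z-x_j|^2/4}\,\ud z\le C\big(1+\max_j|x_j|^2\big).
\]
Each of the $2^{k-1}$ points $Z^{k-1}_j$ has distribution $N(0,k\Sigma)$, and thus $\E{\exp\{|Z_j^{k-1}|^2/(6k)\}}\le2$. By Jensen's inequality, $\E{\max_j|Z^{k-1}_j|^2}\le6k\ln(2^k)$. Since $n_k\le2n_{k-1}$, the second claim follows.
\end{proof}

\noindent{\sc Proof of Theorem \ref{tlow}.}
By Lemma \ref{area} the variables $H_0,\ldots,H_K$ are orthogonal, and clearly $\E{H_0^2}\le C$. Lemma \ref{score} then bounds the Fisher information of the data:
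\[
\int\frac{(\partial_\rho q_K)^2}{q_K}\le\sum_{k=0}^K(K+1-k)^2\E{H_k^2}\le C(\ln n)^5 .
\]
By the Cauchy--Schwarz inequality, $\int|\partial_\rho q_K|\le C(\ln n)^{5/2}$ for all $|\rho|\le\frac12$. Let $\Prob_\rho$ be the law with density $q_K$, and put $\rho_1=2c_0(\ln n)^{-5/2}$. For a small enough absolute constant $c_0$ we have $\rho_1\le\frac12$, and the total variation distance between $\Prob_0$ and $\Prob_{\rho_1}$ is at most $\frac12$. Consequently
\[
\Prob_0(\hat\rho\ge\rho_1/2)+\Prob_{\rho_1}(\hat\rho<\rho_1/2)\ge\tfrac12 .
\]
For one of the two values $\rho\in\{0,\rho_1\}$ we thus have $\Prob_\rho(|\hat\rho-\rho|\ge\rho_1/2)\ge\frac14$. As $\Prob_\rho$ is an average over ultrametric $n$--trees, the same inequality holds for at least one of them.\qed

\appendix
\section{General Gaussian dependence}\label{app}

In Eq.~\eqref{model} the $n\times2$ data matrix $\mathbf Z$ is normal with covariance $\Omega\otimes\Sigma$, where $\Omega$ is the matrix of shared path lengths. We show that if $\Omega$ may be any positive definite matrix, then no uniformly consistent estimator of $\rho$ exists, even when the mean is known to be zero. The argument is the two--sided representation of the matrix $t$ distribution due to Dickey \cite{Dic}. For related limitations see \cite{Hof}.

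Let $\Omega^{-1}$ have the Wishart distribution with $n$ degrees of freedom and scale $I_n$. Integrating over $\Omega$, we find that the density of $\mathbf Z$ is proportional to
\[
\det(I_n+\mathbf Z\Sigma^{-1}\mathbf Z^{\mathsf T})^{-(n+2)/2}=\det(I_2+\Sigma^{-1}\mathbf Z^{\mathsf T}\mathbf Z)^{-(n+2)/2}.
\]
The same density results if the rows of $\mathbf Z$ are independent $N(0,\Psi)$ given $\Psi$, where $\Psi^{-1}$ is a $2\times2$ Wishart matrix with two degrees of freedom and scale $\Sigma^{-1}$. For every $n$, the data are therefore no more informative about $\Sigma$ than the single matrix $\Psi$. The laws of $\Psi$ for different $\Sigma$ are mutually absolutely continuous and do not depend on $n$, which rules out uniform consistency. Theorem \ref{tmain} thus relies on the dependence being generated by a tree, although it requires no knowledge of which tree.

\end{document}
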